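# Short proofs for the copositive description of Semi-Lagrangian bounds in quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a quadratic function over the nonnegative orthant, subject to quadratic inequalities and linear equations, with no convexity assumed. Bomze showed that the Semi-Lagrangian bound for this problem equals the dual value of its copositive relaxation and is at least as good as the Lagrangian bound. We derive this theorem in a few lines from a standard homogenization identity. We then give short proofs of the results that complete it. If one Hessian is strictly copositive, the conic duality gap is zero. Under a Slater condition with independent equations, an optimal point has a copositive certificate exactly when the bound is tight. For this last equivalence, the strict copositivity assumed in the original is unnecessary. The proofs use no conic duality theorem and no structure theory of completely positive matrices.

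**Key words:** copositivity, Semi-Lagrangian dual, quadratic constraints, strong duality, global optimality condition

## 1 Introduction and basic concepts

### 1.1 Motivation, contribution and organization

A Lagrangian bound can improve if the sign constraints stay in the ground set instead of receiving multipliers. The main theorem of Bomze [1, Theorem 4.1] identifies the resulting Semi-Lagrangian bound of a quadratic problem with a copositive bound, and places it between the Lagrangian bound and the true optimum. Theorems 4.2, 4.3 and 5.1 of [1] complete the picture with results on attainment, strong duality and tightness. We reprove all four at full strength, without using any result of [1].

Several later papers are close to this topic. Bomze, Jeyakumar and Li [2] carry the characterization over to extended trust-region problems by adapting the lemma of [1]. Chieu, Jeyakumar and Li [3] use separation in the space of function values to obtain conditions for a tight Semi-Lagrangian bound. Kim and Kojima study strong duality for conic problems with one normalizing equation [5], and relate saddle points to exactness of semidefinite and doubly nonnegative relaxations [6].

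The table shows what is simplified here.

| Result in [1] | Tools used there | Tools used here |
|---|---|---|
| Theorem 4.1 | a separate argument by contradiction for directions at infinity; transfer of a semidefinite dualization | one identity and continuity |
| Theorems 4.2, 4.3(a) | explicit thresholds and root formulas; conic Slater theorem | one trace estimate; a point of least norm |
| Theorem 4.3(b),(c) | description of the interior of the completely positive cone [4]; conic Slater theorem | one ball around a Slater point |
| Theorem 5.1 | conic strong duality; a matrix complementarity theorem [8] | Weierstrass' theorem; two chains of inequalities |

The original proof of Theorem 4.1 is already elementary, so the saving there is modest. The larger saving is in the other three theorems. In particular, the tightness criterion no longer depends on strong duality, which removes one of its hypotheses.

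The individual devices are known. The bordered matrices go back to Shor [9]. Homogenization by taking a closure is standard; see Sturm and Zhang [10]. Bounding multipliers by a Slater point is classical; see, e.g., [7]. So are separation by a nearest point, the use of moment matrices as interior points, and the saddle-point reasoning in Section 4 (cf. [6]). Our contribution is to show that these devices suffice.

Section 2 introduces the problems and the identity. Section 3 proves the main theorem, followed by attainment and strong duality. Section 4 treats tightness.

### 1.2 Notation and terminology

We write $[k:l]=\{k,\dots,l\}$, $\|\cdot\|$ for the Euclidean norm, and $\langle S,X\rangle=\operatorname{tr}(SX)$ for symmetric matrices. Rows and columns of matrices of order $n+1$ are indexed from zero. Optimal values lie in $[-\infty,+\infty]$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

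A symmetric matrix $S$ is *copositive* if $y^\top Sy\ge0$ for all $y\ge0$. It is *strictly copositive* if, in addition, equality holds only for $y=0$. Put
$$\mathcal B=\operatorname{conv}\{yy^\top: y\in\mathbb R^{n+1}_+,\ \|y\|=1\},\qquad \mathcal C=\mathbb R_+\mathcal B .$$
The set $\mathcal B$ is compact and its members have trace one. The cone $\mathcal C$ consists of the *completely positive* matrices. We denote the copositive matrices of order $n+1$ by $\mathcal C^\star$. By linearity, $S\in\mathcal C^\star$ if and only if $\langle S,\cdot\rangle\ge0$ on $\mathcal B$, or equivalently on $\mathcal C$.

## 2 Lagrangian and conic bounds for quadratic problems

### 2.1 The problem and its dual functions

Let $q_i(x)=x^\top Q_ix-2b_i^\top x+c_i$ with $Q_i$ symmetric, $i\in[0:m]$. Let $A\in\mathbb R^{p\times n}$ and $a\in\mathbb R^p$. The problem is
$$z_+^*=\inf\{q_0(x):x\in F\cap P\},\tag{1}$$
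where
$$F=\{x\in\mathbb R^n:q_i(x)\le0,\ i\in[1:m]\},\qquad P=\{x\in\mathbb R^n_+:Ax=a\}.$$
If $m=0$ or $p=0$, the corresponding terms are omitted. Multipliers $(u,w)$ range over $\mathbb R^m_+\times\mathbb R^p$. Define
$$L(x;u,w)=q_0(x)+\sum_{i=1}^m u_iq_i(x)+2w^\top(a-Ax),\qquad \Theta(u,w)=\inf_{x\in\mathbb R^n_+}L(x;u,w).$$
The Semi-Lagrangian bound and the full Lagrangian bound are
$$z^*_{\rm semi}=\sup_{u,w}\Theta(u,w),\qquad z^*_{LD,+}=\sup_{u,w}\ \sup_{v\in\mathbb R^n_+}\ \inf_{x\in\mathbb R^n}\big[L(x;u,w)-2v^\top x\big].$$

### 2.2 The conic pair

For $q(x)=x^\top Hx-2d^\top x+c$ and $x\in\mathbb R^n$, put
$$M(q)=\begin{bmatrix}c&-d^\top\\-d&H\end{bmatrix},\qquad X(x)=\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^\top .$$
The map $M$ is linear, and $\langle M(q),X(x)\rangle=q(x)$. Write $M_i=M(q_i)$, $A_k=M\big(2(a-Ax)_k\big)$ and $J_0=M(1)$. The *slack matrix* is
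$$Z(\mu,u,w)=M\big(L(\cdot\,;u,w)-\mu\big)=M_0-\mu J_0+\sum_{i=1}^m u_iM_i+\sum_{k=1}^p w_kA_k .$$
Let
$$\mathcal K=\{X\in\mathcal C:\ \langle M_i,X\rangle\le0,\ i\in[1:m];\ \ \langle A_k,X\rangle=0,\ k\in[1:p]\}.$$
The copositive relaxation of (1) is the primal-dual pair
$$z^*_{CP}=\inf\{\langle M_0,X\rangle:X\in\mathcal K,\ X_{00}=1\},\tag{2}$$
$$z^*_{CD}=\sup\{\mu: Z(\mu,u,w)\in\mathcal C^\star,\ (\mu,u,w)\in\mathbb R\times\mathbb R^m_+\times\mathbb R^p\}.\tag{3}$$
Since $u\ge0$, the definitions give
$$\langle Z(\mu,u,w),X\rangle\le\langle M_0,X\rangle-\mu X_{00}\qquad\text{for all }X\in\mathcal K.\tag{4}$$

### 2.3 An elementary identity

**Lemma 2.1** *A quadratic function $q$ is nonnegative on $\mathbb R^n_+$ if and only if $M(q)$ is copositive.*

**Proof.** For $t>0$ we have
$$\begin{bmatrix}t\\x\end{bmatrix}^\top M(q)\begin{bmatrix}t\\x\end{bmatrix}=t^2q(x/t).$$
Thus $q\ge0$ on $\mathbb R^n_+$ exactly when this form is nonnegative on $\{t>0,\ x\ge0\}$. That set is dense in $\mathbb R^{n+1}_+$, and the form is continuous. □

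## 3 Semi-Lagrangian bound and copositive relaxation

### 3.1 The main theorem

**Theorem 3.1** ([1, Theorem 4.1]) *For arbitrary data in (1) and all multipliers $(u,w)$,*
$$\Theta(u,w)=\sup\{\mu\in\mathbb R:Z(\mu,u,w)\in\mathcal C^\star\}.$$
*Moreover,*
$$z^*_{LD,+}\le z^*_{\rm semi}=z^*_{CD}\le z^*_{CP}\le z^*_+ .\tag{5}$$
*In particular, $z^*_{\rm semi}=z^*_+$ if and only if both $z^*_{CD}=z^*_{CP}$ and $z^*_{CP}=z^*_+$.*

**Proof.** Lemma 2.1, applied to $L(\cdot\,;u,w)-\mu$, says that
$$Z(\mu,u,w)\in\mathcal C^\star\iff\mu\le\Theta(u,w).\tag{6}$$
Taking the supremum over $\mu$ gives the formula for $\Theta$. Taking it also over $(u,w)$ gives $z^*_{\rm semi}=z^*_{CD}$. The three inequalities in (5) hold for the following reasons, in order.

- If $v\ge0$, then $L-2v^\top x\le L$ on $\mathbb R^n_+$, so the infimum of $L-2v^\top x$ over $\mathbb R^n$ is at most $\Theta(u,w)$.
- If $X$ is feasible for (2) and $(\mu,u,w)$ for (3), the left side of (4) is nonnegative, so $\mu\le\langle M_0,X\rangle$.
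- If $x$ is feasible for (1), then $X(x)$ is feasible for (2) with the same objective value.

The last assertion is read off from (5). □

### 3.2 Sufficient conditions for attainment

The remaining results use one or both of the following conditions.

**(C)** For some $i\in[0:m]$, the matrix $Q_i$ is strictly copositive.

**(S)** The matrix $A$ has rank $p$, the set $P$ contains a point with all coordinates positive, and some $\hat x\in P$ satisfies $q_i(\hat x)<0$ for all $i\in[1:m]$.

The first two parts of (S) are standing assumptions in [1]. Thus (C) and (S) are the hypotheses of parts (a) and (b) of [1, Theorem 4.3]. Condition (C) bounds the primal level sets, and (S) bounds the dual ones.

**Theorem 3.2** (cf. [1, Theorems 4.2 and 4.3(a)]) *Assume (C). Then some $Z(\bar\mu,\bar u,0)$ with all $\bar u_j>0$ is strictly copositive. Each of the problems (1) and (2) has an optimal solution if it is feasible. If (C) holds with $i\ge1$, then $F\cap P$ is compact.*

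**Proof.** The nonnegative unit vectors form a compact set, so $Q_i+\varepsilon\sum_{j\in[0:m]\setminus\{i\}}Q_j$ is strictly copositive for small $\varepsilon>0$. Dividing by the coefficient of $Q_0$, we obtain positive numbers $\bar u_j$ and $\delta$ with
$$x^\top\Big(Q_0+\sum_{j=1}^m\bar u_jQ_j\Big)x\ge2\delta\|x\|^2\qquad\text{for all }x\ge0 .$$
Hence $L(x;\bar u,0)-\delta(1+\|x\|^2)$ has a lower bound $\bar\mu\in\mathbb R$ on $\mathbb R^n_+$. By Lemma 2.1, $Z(\bar\mu,\bar u,0)-\delta I$ is copositive. This proves the first claim, and with (4) it gives
$$\delta\operatorname{tr}X\le\langle M_0,X\rangle-\bar\mu X_{00}\qquad\text{for all }X\in\mathcal K.\tag{7}$$
So every sublevel set of (2) is a closed subset of some compact set $[0,r]\,\mathcal B$. Putting $X=X(x)$ in (7) shows that the sublevel sets of (1) are compact too. Attainment follows in both problems. Finally, $q_i(x)\to\infty$ as $\|x\|\to\infty$ in $\mathbb R^n_+$, so the closed set $F\cap P$ is bounded if $i\ge1$. □

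**Theorem 3.3** *Assume (S). Then $\Theta(u,w)=z^*_{\rm semi}$ for some multipliers $(u,w)$.*

**Proof.** Moving $\hat x$ slightly towards a positive point of $P$, we may assume that $\hat x$ is positive. Choose a closed ball $U$ with centre $\hat x$ and radius $\rho>0$, and a number $\gamma>0$, such that
$$U\subset\mathbb R^n_+\qquad\text{and}\qquad q_i\le-\gamma\ \text{ on }U,\quad i\in[1:m].\tag{8}$$
Evaluating $L$ at a point of $U$ that maximizes $w^\top Ax$ gives
$$\Theta(u,w)\le\max_Uq_0-\gamma\sum_{i=1}^m u_i-2\rho\|A^\top w\| .$$
As $A^\top$ is injective, the superlevel sets of $\Theta$ are bounded. As an infimum of affine functions, $\Theta$ is upper semicontinuous. It therefore attains its supremum (trivially so if $\Theta\equiv-\infty$). □

### 3.3 Strong duality for the conic pair

**Theorem 3.4** (cf. [1, Theorem 4.3])

(a) *Under (C), $z^*_{CD}=z^*_{CP}$. The common value is $+\infty$ if (2) is infeasible.*

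(b) *Under (S), problem (2) has a feasible point $X$ in the interior of $\mathcal C$ with $\langle M_i,X\rangle<0$ for all $i\in[1:m]$.*

(c) *Under (C) and (S), problems (2) and (3) have optimal solutions $X^*$ and $(\mu^*,u^*,w^*)$, and*
$$\mu^*=\langle M_0,X^*\rangle,\qquad\langle Z(\mu^*,u^*,w^*),X^*\rangle=0 .$$

**Proof.** (a) By (5), it suffices to show $z^*_{CD}\ge\alpha$ for every real $\alpha<z^*_{CP}$. Put
$$T(X)=\Big(\langle M_0-\alpha J_0,X\rangle,\ \big(\langle M_i,X\rangle\big)_{i=1}^m,\ \big(\langle A_k,X\rangle\big)_{k=1}^p\Big),$$
$$G=T(\mathcal B)+\big(\mathbb R^{1+m}_+\times\{0\}\big).$$
Since $\mathcal B$ is compact and convex, $G$ is closed and convex.

Suppose $0\in G$. Then some $X\in\mathcal B\cap\mathcal K$ has $\langle M_0,X\rangle\le\alpha X_{00}$. By (7), $\delta\le(\alpha-\bar\mu)X_{00}$, so the nonnegative entry $X_{00}$ is positive. Then $X/X_{00}$ is feasible for (2) with value at most $\alpha$, a contradiction.

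Hence the point $\lambda=(u_0,u,w)$ of least norm in $G$ is nonzero. For $g\in G$, differentiating $\|\lambda+t(g-\lambda)\|^2$ at $t=0$ gives $\lambda^\top g\ge\|\lambda\|^2>0$. The first $1+m$ coordinates of $g$ can be increased at will, so $u_0\ge0$ and $u\ge0$.

As $T(\mathcal B)$ is bounded, we can increase $u_0$ slightly and still have $\lambda^\top T>0$ on $\mathcal B$. After rescaling to $u_0=1$, this says $\langle Z(\alpha,u,w),\cdot\rangle>0$ on $\mathcal B$. Thus $z^*_{CD}\ge\alpha$.

(b) Let $X$ be the mean of $X(x)$ over the ball $U$ in (8). Then $\langle M(q),X\rangle$ is the mean of $q$ over $U$, for every quadratic $q$. In particular,
$$X_{00}=1,\qquad\langle M_i,X\rangle\le-\gamma,\qquad\langle A_k,X\rangle=2(a-A\hat x)_k=0$$
for $i\in[1:m]$ and $k\in[1:p]$. If $X$ were not interior to the convex cone $\mathcal C$, a separating hyperplane would give a nonzero $M(q)\in\mathcal C^\star$ with $\langle M(q),X\rangle\le0$. But then $q$ is a nonzero polynomial that is nonnegative on $U$, so its mean is positive, a contradiction.

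(c) Problem (2) is feasible by (S), so Theorem 3.2 provides $X^*$. Put $\mu^*=\langle M_0,X^*\rangle$, which equals $z^*_{\rm semi}$ by (a) and (5). Theorem 3.3 and (6) provide $(u^*,w^*)$ with $Z(\mu^*,u^*,w^*)\in\mathcal C^\star$. By (4), $0\le\langle Z(\mu^*,u^*,w^*),X^*\rangle\le0$. □

The matrix in (b) also satisfies the equations $\langle A_k,X\rangle=0$. The one constructed in [1], namely $(1-\varepsilon)X(x)+\varepsilon I$ with $x\in P$, gives $2\varepsilon a_k$ instead. Part (b) is included for completeness and is not used in any other proof here.

## 4 Tightness and global optimality conditions

Let $x\in F\cap P$, let $(u,w)$ be multipliers, and put $v=\frac12\nabla_xL(x;u,w)$. Following [1], we call $(x;u,w)$ a *generalized KKT pair* if
$$x_jv_j=0,\quad j\in[1:n],\qquad\text{and}\qquad u_iq_i(x)=0,\quad i\in[1:m].$$
The further condition $w_k(a-Ax)_k=0$ listed in [1] holds because $x\in P$. If also $v\ge0$, we have an ordinary *KKT pair*.

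The next result contains [1, Corollary 5.1], with the KKT conditions moved from the hypothesis to the conclusion.

**Lemma 4.1** *Let $x\in F\cap P$ and $(u,w)\in\mathbb R^m_+\times\mathbb R^p$ be such that $Z(q_0(x),u,w)$ is copositive. Then $x$ is optimal for (1), $z^*_{\rm semi}=z^*_+$, and $(x;u,w)$ is an ordinary KKT pair.*

**Proof.** By (6) and (5),
$$q_0(x)\le\Theta(u,w)\le z^*_{\rm semi}\le z^*_+\le q_0(x).$$
This gives optimality and tightness. Likewise,
$$q_0(x)\le\Theta(u,w)\le L(x;u,w)=q_0(x)+\sum_{i=1}^m u_iq_i(x)\le q_0(x).$$
So each of the nonpositive terms $u_iq_i(x)$ vanishes, and $x$ minimizes $L(\cdot\,;u,w)$ over $\mathbb R^n_+$. At such a minimizer $v_j\ge0$, with equality whenever $x_j>0$. □

**Theorem 4.1** (cf. [1, Theorem 5.1]) *Call $x$ certified if it belongs to a generalized KKT pair $(x;u,w)$ with $Z(q_0(x),u,w)\in\mathcal C^\star$. Consider these statements:*

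(a) *Problem (1) has an optimal solution, and every optimal solution is certified.*

(b) *Some optimal solution is certified.*

(c) *Some feasible point is certified.*

(d) *Problem (1) has an optimal solution, and $z^*_{\rm semi}=z^*_+$.*

*Then (a) ⇒ (b) ⇒ (c) ⇒ (d). Under (S), all four statements are equivalent. Under (S) and (C), problem (1) moreover has an optimal solution.*

**Proof.** The first two implications are trivial, and Lemma 4.1 gives the third. Assume (S) and (d), and take $(u,w)$ from Theorem 3.3. Every optimal $x$ satisfies $q_0(x)=z^*_{\rm semi}=\Theta(u,w)$. So $Z(q_0(x),u,w)$ is copositive by (6), and Lemma 4.1 yields (a). The last claim follows from Theorem 3.2. □

In [1] the equivalence is proved under (C) and (S) together. We have just seen that (C) can be dropped. The next example shows that (S) cannot.

**Example.** Let $n=m=1$, $p=0$, $q_0(x)=2(x-1)$ and $q_1(x)=(x-1)^2$. Condition (C) holds, the only feasible point is $x=1$, and $z^*_+=0$. For $u\ge1$ we have $\Theta(u)=-1/u$, so (d) holds. At $x=1$, however, $xv=1$ for every $u$, so (c) fails.

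## 5 Conclusion

The equivalence (6) says that a copositive slack matrix is the same thing as a lower bound for the Lagrangian on the orthant. The main theorem of [1] follows from it directly. Under (S), the tightness criterion needs in addition only a maximizer of the dual function. Under (C), the zero conic gap needs only the trace estimate (7) and a point of least norm. The comparison with Burer's relaxation and the approximation hierarchies in [1, Sections 6 and 7] are not treated here.

## References

[1] Immanuel M. Bomze. Copositive relaxation beats Lagrangian dual bounds in quadratically and linearly constrained quadratic optimization problems. *SIAM J. Optim.*, 25(3):1249–1275, 2015. Numbering and comments refer to the manuscript of April 25, 2015.

[2] Immanuel M. Bomze, Vaithilingam Jeyakumar, and Guoyin Li. Extended trust-region problems with one or two balls: exact copositive and Lagrangian relaxations. arXiv:1702.08113, 2017.

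[3] N. H. Chieu, Vaithilingam Jeyakumar, and Guoyin Li. Convexifiability of continuous and discrete nonnegative quadratic programs for gap-free duality. arXiv:1707.09486, 2017.

[4] Peter J. C. Dickinson. An improved characterisation of the interior of the completely positive cone. *Electron. J. Linear Algebra*, 20:723–729, 2010.

[5] Sunyoung Kim and Masakazu Kojima. Strong duality of a conic optimization problem with a single hyperplane and two cone constraints. arXiv:2111.03251, 2021.

[6] Sunyoung Kim and Masakazu Kojima. Equivalent sufficient conditions for global optimality of quadratically constrained quadratic program. arXiv:2303.05874, 2023.

[7] Angelia Nedić and Asuman Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19(4):1757–1780, 2009.

[8] Naomi Shaked-Monderer, Abraham Berman, Immanuel M. Bomze, Florian Jarre, and Werner Schachinger. New results on the cp rank and related properties of co(mpletely)positive matrices. *Linear Multilinear Algebra*, 63(2):384–396, 2015.

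[9] Naum Z. Shor. Quadratic optimization problems. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.*, 222(1):128–139, 1987.

[10] Jos F. Sturm and Shuzhong Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28(2):246–267, 2003.
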